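\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\msf}[1]{\mathsf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
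\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The query complexity of sampling\\ with Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger bridges are often preferred to diffusion models on the grounds that they generate samples in fewer steps. We determine when this is true, and by how much. Consider the bridge of volatility $\eps$ from a standard Gaussian to an arbitrary distribution on the ball of radius $\sqrt d$ in $\R^d$. We prove that, given accurate estimates of the drifts, the number of drift evaluations needed to sample from the target at resolution $\gamma$ is
\[
1+\sqrt{d\,\min\{1,\eps/\gamma^2\}}
\]
up to logarithmic factors. A bridge therefore breaks the $\sqrt d$ barrier for diffusion models exactly when $\eps\ll\gamma^2$. The upper bound uses no regularity of the target or of the transport map. It is attained by simulating only the beginning of the bridge and extrapolating. The lower bound applies to every adaptive algorithm with access to both drifts, and its hard instances are plug-in estimators of a Schr\"odinger bridge with a hidden sample size.
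\end{abstract}

\section{Introduction}
Many generative models turn noise into data by following a learned vector field, and the cost of a sample is the number of times this field is evaluated. For diffusion models in $\R^d$, that cost is now well understood. \citet{xp} showed that any sampler which relies on approximate scores needs about $\sqrt d$ evaluations in the worst case, and a matching upper bound appeared recently \citep{settling}. To go faster, one must learn a different vector field.

A leading candidate is the \emph{Schr\"odinger bridge} (SB). Among all processes with initial law $\mu$ and terminal law $\nu$, it is the closest in relative entropy to Brownian motion with volatility $\eps$. It solves a stochastic differential equation
\begin{equation}\label{eq:sde}
\mathrm dX_t=b_t(X_t)\dd t+\sqrt\eps\dd B_t,\qquad X_0\sim\mu,\quad X_1\sim\nu .
\end{equation}
Faster generation was a principal motivation for its use in generative modeling \citep{debortoli}. The intuition is that the paths straighten as $\eps\to0$, and straight paths are easy to follow.

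The available guarantees do not reflect this intuition. \citet{pnw} estimate $b_t$ from one run of Sinkhorn's algorithm, and bound both the statistical and the discretization error of the resulting \emph{Sinkhorn bridge}. They suggest that paying for a small value of $\eps$ should reduce the number of steps. Yet at a fixed stopping time, their discretization bound grows like $\eps^{-2}$. There are two obstacles to doing better. Girsanov's theorem divides errors in the drift by $\eps$, which offsets the gain from straighter paths. Moreover, the limiting transport map can be discontinuous, so there is no Lipschitz estimate uniform in $\eps$. This leaves a basic question: how many drift evaluations does a bridge of volatility $\eps$ require?

\subsubsection*{Contributions}
We answer this question up to logarithmic factors. Let $\nu$ be any distribution on the ball of radius $\sqrt d$, for example on $[-1,1]^d$. Since $\nu$ may be singular, we ask, as is usual for diffusion models, for a sample from $\nu*\cN(0,\gamma^2I)$ that is accurate in total variation. We call $\gamma\le1$ the \emph{resolution}. Our main result, Theorem~\ref{thm:main}, is that the query complexity is $\widetilde\Theta(1+\sqrt D)$, where
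\begin{equation}\label{eq:D}
D\coloneqq d\,\min\{1,\eps/\gamma^2\}.
\end{equation}
There are thus three regimes.
\begin{center}
\begin{tabular}{c|c|l}
Volatility & Queries, up to logarithms & Compared with diffusion models\\ \hline
$\eps\ge\gamma^2$ & $\sqrt d$ & no gain\\
$\gamma^2/d\le\eps\le\gamma^2$ & $\sqrt{\eps d}/\gamma$ & faster by a factor $\gamma/\sqrt\eps$\\
$\eps\le\gamma^2/d$ & $1$ & faster by a factor $\sqrt d$
\end{tabular}
\end{center}

The upper bound starts from a change in how the bridge is used. Instead of simulating \eqref{eq:sde} until a time near $1$, we stop at $\tau=\eps/(\eps+\gamma^2)$ and return
\begin{equation}\label{eq:extrap}
X_0+(X_\tau-X_0)/\tau .
\end{equation}
This point has law exactly $\nu*\cN(0,\gamma^2I)$, and $\tau$ is near $0$ when $\eps\ll\gamma^2$. An Euler scheme on $[0,\tau]$ already needs only $O(1+\eps d/\gamma^2)$ steps for constant accuracy (Theorem~\ref{thm:euler}). To reach the square root, we show that the law of $X_1$ given $X_0$ lies, up to negligible mass, in a ball of expected radius $\widetilde O(\gamma+\sqrt{\eps d})$. We then construct a sampler whose cost is linear in this radius and polylogarithmic in the dimension and the accuracy.

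The lower bound comes from the statistical behavior of plug-in estimators. A bridge built from $n$ samples imitates the population bridge until a certain time, after which it has collapsed onto the samples. We design a population for which $n$ can place this collapse in any of about $\sqrt D$ disjoint time windows. An algorithm learns nothing about the samples until it finds the right window. The same construction shows that, in Wasserstein distance, fewer than about $\sqrt d$ queries are essentially no better than one (Corollary~\ref{cor:w2}).

\paragraph{Outline.} Section~\ref{sec:background} sets up the bridge and the query model. Section~\ref{sec:sampler} introduces the extrapolated bridge and analyzes its Euler discretization. Section~\ref{sec:main} states the main results and explains their proofs, which are given in full in the appendices.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\fro\cdot$ for the Frobenius norm, and $B(0,R)$ for the closed ball of radius $R$. The letters $G,G_0,G_1,\dots$ denote independent standard Gaussian vectors. The constants $c,C>0$, and those hidden by $\lesssim$ and $\asymp$, are absolute and may change from line to line.

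\subsection{Related work}
\paragraph{On Schr\"odinger bridges.} See \citet{leonard} for a survey, and \citet{debortoli}, \citet{shi} and \citet{tong} for ways of learning the drifts. Statistical guarantees for the Sinkhorn bridge are due to \citet{pnw} and \citet{maeda}. Our hard instances are the ``rounded'' bridges that \citet{pnw}, following \citet{stromme}, use as an intermediate step in their analysis. We specify their population through its potential, as in the benchmark of \citet{gushchin}.

\paragraph{On the complexity of diffusion sampling.} We build on the Girsanov analysis of \citet{chen23} and \citet{benton}. The telescoping argument in Theorem~\ref{thm:euler} appears for diffusion models in \citet{reeves}. High-accuracy samplers were given by \citet{ccdr} and by \citet{gatmiry}, who approximate the probability flow by polynomials, as we do. The optimal sampler of \citet{settling} decides adaptively where to take fine steps. The Frobenius norm of the posterior covariance, which sets our step size, also appears there. See \citet{accuracy} for the role of score accuracy. We need a bound in terms of the radius of the target, and we prove one from scratch (Proposition~\ref{prop:core}). The value $\sqrt d$ for diffusion models is not a contribution of this paper.

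The idea of hiding the informative noise level of a random code is due to \citet{xp}. For bridges, the starting point already carries information about the endpoint, and the main new task is to design a code whose transition remains sharp on the smaller scale $D$.

\section{Background}\label{sec:background}
We assume throughout that $d\ge2$, $\eps>0$, $\gamma\in(0,1]$, and
\begin{equation}\label{eq:A}
\mu=\mu_0*\cN(0,I),\qquad \supp\nu\subseteq B(0,\sqrt d),\tag{A}
\end{equation}
where $\mu_0$ is any probability measure with a finite second moment. The Gaussian source corresponds to $\mu_0=\delta_0$.

\subsection{Entropic optimal transport}
The optimal entropic plan is the coupling $\pi$ of $\mu$ and $\nu$ that minimizes $\int\frac12|x-y|^2\dd\pi+\eps\KL(\pi\|\mu\otimes\nu)$. It has the form
\begin{equation}\label{eq:gibbs}
\pi(\mathrm dx,\mathrm dy)=e^{(\ip xy-\varphi(x))/\eps}\mu(\mathrm dx)\varrho(\mathrm dy),\qquad
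\varphi(x)=\eps\log\int e^{\ip xy/\eps}\varrho(\mathrm dy),
\end{equation}
for a finite measure $\varrho$ equivalent to $\nu$. Conversely, for any finitely supported $\varrho$, the plan \eqref{eq:gibbs} is optimal between its own marginals \citep{nutz}. The entropic Brenier map $T=\nabla\varphi$ satisfies
\begin{equation}\label{eq:hess}
T(x)=\E_\pi[X_1\mid X_0=x],\qquad \eps\nabla T(x)=\Cov_\pi(X_1\mid X_0=x).
\end{equation}

\subsection{The Schr\"odinger bridge and its drift oracle}
The Schr\"odinger bridge is the process $X_t=(1-t)X_0+tX_1+\sqrt\eps\,\beta_t$, where $(X_0,X_1)\sim\pi$ and $\beta$ is an independent standard Brownian bridge. Its forward and backward drifts at $(t,z)$ are
\[
b_t(z)=\frac{\E[X_1\mid X_t=z]-z}{1-t}\qquad\text{and}\qquad\frac{\E[X_0\mid X_t=z]-z}{t}.
\]
A \emph{$\zeta$-accurate oracle} is a measurable function which, at each $(t,z)\in[0,1)\times\R^d$, returns estimates of these two conditional means. For every $t$, each estimate must have error at most $\zeta$ in $L^2(\mathrm{Law}(X_t))$. We always project the estimate of $\E[X_1\mid X_t]$ onto $B(0,\sqrt d)$, which can only reduce its error. We write $\hat b_t$ and $\hat T$ for the resulting estimates of $b_t$ and $T$.

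An algorithm knows the numerical parameters and receives $X_0\sim\mu$. It may query the oracle adaptively, with unlimited randomness and computation. The \emph{query complexity} $\msf Q=\msf Q(d,\eps,\gamma,\delta,\zeta)$ is the infimum of the numbers $N$ for which some algorithm does the following. For every $(\mu,\nu)$ satisfying \eqref{eq:A} and every $\zeta$-accurate oracle, it makes at most $N$ queries in expectation, and its output is within $\delta$ of $\nu*\cN(0,\gamma^2I)$ in total variation.

\section{Proposed sampler: The extrapolated bridge}\label{sec:sampler}
\subsection{From bridges to Gaussian observations}
Introduce the clock $r$ and the rescaled position $\Theta_r$ by
\[
r=\frac{t}{\eps(1-t)},\qquad \Theta_r=\frac{X_t}{\eps(1-t)}.
\]
Let $M(r,\theta)$ be the mean of the probability measure proportional to
\begin{equation}\label{eq:tilt}
\exp\bigl(\ip\theta y-r|y|^2/2\bigr)\varrho(\mathrm dy).
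\end{equation}
Let $\msf w(\nu)=\E\sup_{y\in\supp\nu}\ip Gy\le d$ be the Gaussian width of the support. The next proposition says that the bridge is a stochastic localization process \citep{eldan,elalaoui} whose variance is already small at time zero.

\begin{proposition}\label{prop:loc}
Under \eqref{eq:A}, the following hold.
\begin{enumerate}
\item $\Theta_r=X_0/\eps+rX_1+W_r$, where $W$ is a standard Brownian motion independent of $(X_0,X_1)$.
\item The law of $X_1$ given $(\Theta_u)_{u\le r}$ is proportional to \eqref{eq:tilt} with $\theta=\Theta_r$.
\item $M(r,\Theta_r)$ is a martingale, and $\Theta_r-\Theta_0-\int_0^rM(u,\Theta_u)\dd u$ is a Brownian motion, in the filtration of $\Theta$.
\item $\E|X_1-T(X_0)|^2\le\eps\,\msf w(\nu)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim holds because $\beta_t/(1-t)$ is a Brownian motion in the time $t/(1-t)$. The second is Bayes' rule applied to \eqref{eq:gibbs}. The third follows from the second and L\'evy's characterization. For the fourth, write $X_0=X^\circ+G_0$ with $X^\circ\sim\mu_0$. By \eqref{eq:hess} and Gaussian integration by parts,
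\[
\E|X_1-T(X_0)|^2=\eps\,\E\dv T(X_0)=\eps\,\E\ip{G_0}{T(X_0)}\le\eps\,\msf w(\nu),
\]
since $T$ takes values in the convex hull of $\supp\nu$.
\end{proof}

In particular, the oracle provides $\hat M$ with $\E|\hat M(r,\Theta_r)-M(r,\Theta_r)|^2\le\zeta^2$ for every $r\ge0$. The time $\tau=\eps/(\eps+\gamma^2)$ corresponds to $r=\gamma^{-2}$, and \eqref{eq:extrap} equals
\begin{equation}\label{eq:output}
\gamma^2(\Theta_{\gamma^{-2}}-\Theta_0)=X_1+\gamma G,
\end{equation}
with $G$ independent of $(X_0,X_1)$.

\subsection{Defining the sampler}
The simplest implementation is the Euler scheme
\[
\hat\Theta_{r+h}=\hat\Theta_r+h\hat M(r,\hat\Theta_r)+\sqrt h\,G,\qquad h=1/(N\gamma^2).
\]
Algorithm~\ref{alg:euler} is this scheme in the original variables.

\begin{algorithm}[ht]
\caption{Extrapolated bridge}\label{alg:euler}
\begin{algorithmic}
\State \textbf{Input:} $x_0=X_0\sim\mu$, drift estimate $\hat b$, resolution $\gamma$, number of steps $N$
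\State Set $t_k=k\eps/(k\eps+N\gamma^2)$ for $0\le k\le N$
\For{$k=0,\dots,N-1$}
\State $x_{k+1}=x_k+(t_{k+1}-t_k)\,\hat b_{t_k}(x_k)+\sqrt{\eps(t_{k+1}-t_k)(1-t_{k+1})/(1-t_k)}\;G_{k+1}$
\EndFor
\State \textbf{Return:} $\hat Y=x_0+(x_N-x_0)/t_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Euler scheme]\label{thm:euler}
Under \eqref{eq:A}, with any $\zeta$-accurate oracle,
\[
\KL\bigl(\mathrm{Law}(X_0,X_1+\gamma G)\,\big\|\,\mathrm{Law}(X_0,\hat Y)\bigr)\le\frac{\eps\,\msf w(\nu)}{2N\gamma^2}+\frac{\zeta^2}{2\gamma^2}.
\]
\end{theorem}
\begin{proof}
Write $M_r=M(r,\Theta_r)$. By \eqref{eq:output}, data processing and Girsanov's theorem for bounded drifts, the divergence is at most
\[
\frac12\sum_{k<N}\int_{kh}^{(k+1)h}\E|M_r-\hat M(kh,\Theta_{kh})|^2\dd r
\le\frac h2\sum_{k<N}\bigl(\E|M_{(k+1)h}-M_{kh}|^2+\zeta^2\bigr).
\]
The inequality uses the martingale property. The squared increments sum to at most $\E|X_1-T(X_0)|^2\le\eps\,\msf w(\nu)$.
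\end{proof}

\begin{remark}
The one-sample Sinkhorn drift of \citet{pnw} is an exact oracle for the bridge from $\mu$ to the empirical measure $\nu_n$. For data in $B(0,R)$ we have $\msf w(\nu_n)\le R\sqrt{2\log n}$. By Pinsker's inequality, the discretization error is then at most $\delta$ after $\lceil\eps R\sqrt{\log n}/(\gamma\delta)^2\rceil$ steps. This confirms their suggestion, for the extrapolated sampler.
\end{remark}

\section{Main results and proof sketch}\label{sec:main}
\begin{theorem}[Query complexity]\label{thm:main}
There is an absolute constant $C$ such that, for all $d\ge2$, $\eps>0$, $\gamma\in(0,1]$, $\delta\in(0,1/2]$ and $0<\zeta\le(\gamma\delta/d)^C$,
\[
\frac{\sqrt D}{\log^C(1/\zeta)}-1\;\le\;\msf Q\;\le\;(1+\sqrt D)\log^C\Bigl(\frac d{\gamma\delta}\Bigr),
\]
where $D$ is given by \eqref{eq:D}. The upper bound uses only the forward drift, and it approximates the joint law of $(X_0,X_1+\gamma G)$. The lower bound holds already for $\mu=\cN(0,I)$.
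\end{theorem}

\subsection{The upper bound}
Given $X_0$, our task is to sample a Gaussian smoothing of the conditional law of $X_1$. The following result does so at a cost linear in the radius of that law. For a probability measure $\rho$ and $Y\sim\rho$, put
\[
Z_s=sY+G,\qquad m_s(z)=\E[Y\mid Z_s=z],\qquad s\in[0,1].
\]

\begin{proposition}\label{prop:core}
There are absolute constants $C,P_0$ such that, for every $P\ge P_0$, there is a set $\cT\subset[0,1]$ with $|\cT|\le P^5$ and the following property. For $d\le P$ and $1\le R\le P$, some algorithm queries a function $\hat m$ at most $P^5$ times, at times in $\cT$. If $\supp\rho\subseteq B(0,R)$ and
\[
\E|\hat m_s(Z_s)-m_s(Z_s)|\le P^{-C}\qquad\text{for all }s\in\cT,
\]
then it makes at most $R\log^CP$ queries in expectation, and its output is within $P^{-10}$ of $\mathrm{Law}(Z_1)$ in total variation.
\end{proposition}

The algorithm follows the flow $\dot z_s=m_s(z_s)$ in windows of length about $1/K_s$, where $K_s=R+\fro{\nabla m_s(z_s)}$. The time average of $\E K_s$ is $O(R)$, so there are few windows. The danger is that a part of the posterior with tiny weight takes over in the middle of a window. We exclude this by a Gaussian change of variables, which bounds the growth rate of almost all posterior weights by $\widetilde O(K_s)$. Weights can still decay much faster, but only near the start of a window. A high-order method on a geometric mesh therefore crosses each window with polylogarithmically many queries.

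A variance bound is not enough to apply this result, because it allows distant parts of the conditional law with small but significant mass. The Gaussian component of the source lets us control these too: such a part would dominate after a small random perturbation of $X_0$.

\begin{proposition}\label{prop:radius}
Assume \eqref{eq:A} and $\eps\le1$, and let $q\ge1$ be an integer. From $X_0$, independent randomness and $2q+1$ queries at time $0$, one can compute a center $y_0\in B(0,\sqrt d)$ and a radius $\msf r\le2\sqrt d$ such that
\[
\E\,\msf r\lesssim\gamma+q\sqrt{\eps d}+q\sqrt d\,\zeta,\qquad
\PP(|X_1-y_0|>\msf r)\lesssim\frac{q\sqrt d}{\gamma}\,(e^{-cq}+\zeta).
\]
\end{proposition}

When $\eps\le\gamma^2$, we apply Proposition~\ref{prop:core} once, with $R=\max\{1,\msf r/\gamma\}$. When $\eps>\gamma^2$, we apply it once per doubling of the clock $r$, with $R=\widetilde O(\sqrt d)$. Appendices~\ref{app:core} and~\ref{app:upper} contain the details.

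\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
Let $\mu=\cN(0,I)$ and $\zeta\in(0,1/2]$. Put $L=C_1\log(d/(\gamma\zeta))$, where $C_1$ is a sufficiently large absolute constant. Consider an algorithm that makes at most $N$ queries, where $1\le N\le\sqrt D/L^3$. There are a target $\nu$ on $B(0,\sqrt d)$ and a $\zeta$-accurate oracle for which the law $\hat\nu$ of the output satisfies
\[
\TV\bigl(\hat\nu,\nu*\cN(0,\gamma^2I)\bigr)\ge0.9,\qquad W_2^2(\hat\nu,\nu)\ge\gamma^2D/L^3.
\]
\end{theorem}

The target is supported on $n$ samples from a known population. Its bridge departs from the population bridge when the mutual information between $X_t$ and $X_1$ passes $\log n$. The width of this transition is set by the fluctuations of the information density.

The choice of population matters. If all $d$ coordinates contribute fluctuations of order one, the transition has width $\sqrt d$, and a range of $D$ nats holds only $D/\sqrt d$ windows. In our population, $X_0$ determines all but roughly $D$ coordinates of $X_1$, and the set of undetermined coordinates depends on $X_0$. The other coordinates contribute no fluctuations, which leaves about $\sqrt D$ windows. The proof is in Appendix~\ref{app:lower}.

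Theorem~\ref{thm:lower} implies the lower bound in Theorem~\ref{thm:main}. Take $N=\lfloor\sqrt D/L^3\rfloor$ and suppose that $N\ge1$ and $\msf Q<N/10$. Stopping a suitable algorithm after $N$ queries would then give total variation error at most $1/2+1/10$, by Markov's inequality. This is a contradiction, so $\msf Q\ge N/10$.

\subsection{Application: Sampling in Wasserstein distance}
\begin{corollary}\label{cor:w2}
Let $\mu=\cN(0,I)$, $\eps\le1$ and $\zeta\in(0,1/2]$, and put $L=C_1\log(d/(\sqrt\eps\,\zeta))$. One query suffices to achieve $W_2^2(\hat\nu,\nu)\le\eps d+\zeta^2$ for every $\nu$ on $B(0,\sqrt d)$. If $1\le N\le\sqrt d/L^3$, every algorithm with $N$ queries has worst-case error $W_2^2(\hat\nu,\nu)\ge\eps d/L^3$.
\end{corollary}
\begin{proof}
For the first claim, return $\hat T(X_0)$ and use Proposition~\ref{prop:loc}. For the second, take $\gamma^2=\eps$ in Theorem~\ref{thm:lower}.
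\end{proof}

\section{Conclusion}
For the purpose of sampling at resolution $\gamma$, a Schr\"odinger bridge in dimension $d$ costs as much as a diffusion model in dimension $d\min\{1,\eps/\gamma^2\}$. We end with three questions that our results leave open.
\begin{description}
\item[Accuracy of the drift:] Algorithm~\ref{alg:euler} tolerates errors of order $\gamma\delta$, while the optimal sampler needs polynomially small errors. The trade-off between the two is unknown. Our lower bound, like that of \citet{xp}, uses the freedom of an $L^2$-accurate oracle at atypical points, and it does not cover exact oracles.
\item[The cost of training:] We count evaluations of a drift that has already been learned. Sinkhorn's algorithm slows down as $\eps$ decreases, so the best volatility should depend on how many samples are to be generated.
\item[Other reference processes:] The extrapolation \eqref{eq:extrap} relies on the linear structure of Brownian bridges. We do not know its analogue for a nonlinear reference diffusion.
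\end{description}

\appendix
\section{Sampling at a cost linear in the radius}\label{app:core}
We prove Proposition~\ref{prop:core}. In this appendix $P$ is larger than a suitable absolute constant, $q=\lceil\log^2P\rceil$ and $L=q^2$. We write $O^*(x)$ for a quantity bounded by $P^Cx$.

Let $p_s$ be the density of $Z_s$. The law of $Y$ given $Z_s=z$ is proportional to $\exp(s\ip zy-s^2|y|^2/2)\rho(\mathrm dy)$. If $\Sigma_s(z)$ is its covariance, then $H_s\coloneqq\nabla m_s=s\Sigma_s\succeq0$. We have
\[
|m_s|\le R,\qquad\fro{H_s}\le R^2,\qquad\|\nabla^2m_s\|_{\rm op}\le8R^3,\qquad|\nabla\log p_s(z)|\le|z|+R.
\]
Since $\partial_sp_s+\dv(p_sm_s)=0$, the solution of $\dot z_s=m_s(z_s)$ with $z_0\sim\cN(0,I)$ satisfies $z_s\sim p_s$. We call it the \emph{exact trajectory}. Since $H_s\succeq0$, the distance between two solutions is nondecreasing in $s$.

We use two elementary facts repeatedly. If probability measures satisfy $\rho'\le\kappa\rho''$, then $\Cov\rho'\preceq\kappa\Cov\rho''$. Also, the Frobenius norm is monotone on positive semidefinite matrices.

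Along the exact trajectory, we omit the argument $z_s$ and write $\rho_s$ for the posterior and for its density with respect to $\rho$. Put $K_s=R+\fro{H_s}$. The standard identity $\frac{\mathrm d}{\mathrm ds}\E\tr\Sigma_s=-2s\,\E\fro{\Sigma_s}^2$ \citep{elalaoui} gives $\int_0^1\E\fro{H_s}^2\dd s\le R^2/2$. Hence
\begin{equation}\label{eq:intK}
\E\int_0^1K_s\dd s\le2R.
\end{equation}

\subsection{Growth of the posterior weights}
Define the growth rate and the mean overlap of a point $y$ by
\[
\ell_s(y)=\partial_s\log\rho_s(y)=\ip{z_s-sy}{y-m_s}+\tr H_s,\qquad
o_s(y)=s\int|\ip y{y'-m_s}|\,\rho_s(\mathrm dy').
\]

\begin{lemma}\label{lem:ramer}
Fix $s$, and let $Y$ have conditional law $\rho_s$ given $z_s$. With probability $1-O^*(e^{-L})$,
\[
\ell_s(Y)+\tfrac14o_s(Y)\le40LK_s .
\]
\end{lemma}
\begin{proof}
We drop the index $s$ and write $z=sY+G$. Put $\psi(y)=\ip{z-sy}y$. Since $\psi(Y)=\ip GY$, we have $\E e^{|\psi(Y)|/R}\le4$. By Jensen's and Markov's inequalities, outside an event of probability $8e^{-L}$,
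\begin{equation}\label{eq:psi}
|\psi(Y)|\le LR,\qquad\int|\psi|\dd\rho_s\le LR.
\end{equation}

Condition on $Y$ and fix an integer $j$ with $|j|\le R^2+1$. Reweight the prior by $1+\mathbf 1\{\ip Y\cdot\ge j\}$, and let $\rho'$, $m'$ and $H'$ be the corresponding posterior, mean and Jacobian. Then $\frac12\le\mathrm d\rho'/\mathrm d\rho_s\le2$, so $0\preceq H'\preceq2H$. Expanding the trace gives
\begin{equation}\label{eq:ell}
\ell'\coloneqq\ip G{Y-m'}+\tr H'=\psi(Y)-\int\psi\dd\rho'+s\ip{m'}{Y-m'} .
\end{equation}

For $\lambda>0$, the map $g\mapsto g+\lambda(m'(sY+g)-Y)$ has Jacobian $I+\lambda H'\succeq I$, so it is injective. We change variables in the Gaussian integral, as in the theory of monotone shifts \citep{uz}. Since $\log\det(I+\lambda H')\ge\lambda\tr H'-\lambda^2\fro{H'}^2/2$, we obtain
\[
\E\exp\Bigl(\lambda\ell'-\tfrac{\lambda^2}2\bigl(|Y-m'|^2+\fro{H'}^2\bigr)\Bigr)\le1.
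\]
Apply Markov's inequality for every $j$ and every $\lambda$ such that $1/\lambda$ is a power of two in $[1,4R^2]$. Then select $1/\lambda\in[K,2K)$. With probability $1-O^*(e^{-L})$, we get $\ell'\le2K(L+2)$ for all $j$. By \eqref{eq:psi} and \eqref{eq:ell},
\begin{equation}\label{eq:allj}
s\ip{m'}{Y-m'}\le6LK\qquad\text{for all }j.
\end{equation}

Put $u(y)=s\ip m{y-m}$. For $j>R^2$ the reweighting is trivial, so \eqref{eq:allj} includes $u(Y)\le6LK$. By Markov's inequality, $\rho_s(u>6LK)\le1/(2R^2)$ with probability $1-O^*(e^{-L})$. As $\int u\dd\rho_s=0$ and $|u|\le2R^2$, this implies $\int|u|\dd\rho_s\le14LK$.

Finally, take $j=\lceil\ip Ym\rceil$. With $\xi(y')=\ip Y{y'-m}$ and $E=\{y':\ip Y{y'}\ge j\}$,
\[
s\ip Y{m'-m}=\frac{s\int_E\xi\dd\rho_s}{1+\rho_s(E)}\ge\tfrac14o(Y)-1.
\]
Since $|\mathrm d\rho'/\mathrm d\rho_s-1|\le1$, we also have $s|\ip m{m'-m}|\le14LK$ and $s|m'-m|^2\le\|H\|_{\rm op}\le K$. Substitute these bounds and \eqref{eq:allj} into
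\[
u(Y)+s\ip Y{m'-m}=s\ip{m'}{Y-m'}+2s\ip m{m'-m}+s|m'-m|^2 .
\]
The claim follows because $\ell(Y)\le u(Y)+2LR$, by \eqref{eq:psi} and \eqref{eq:ell}.
\end{proof}

\subsection{Regularity of the trajectory}
Put $e_s=(\ell_s+o_s/4-40LK_s)_+$ and $\Delta=\int_0^1\!\int e_s\dd\rho_s\dd s$. Call the exact trajectory \emph{regular} if $|z_0|\le P$ and $\Delta\le e^{-L/4}$. Since $e_s\lesssim R|z_s|+R^2$, Lemma~\ref{lem:ramer} and Cauchy--Schwarz give $\E\Delta=O^*(e^{-L/2})$. The trajectory is therefore regular with probability $1-O^*(e^{-L/4})$.

\begin{lemma}\label{lem:reg}
Suppose that the exact trajectory is regular, and let $[s_0,s_1]\subseteq[0,1]$ have length at most $1/(L^2K_{s_0})$.
\begin{enumerate}
\item If $s_0\le\sigma\le s\le s_1$, then $K_s\le2K_\sigma$.
\item If $s\in(s_0,s_1]$ and $x(\cdot)$ is a solution of the flow with $|x(s)-z_s|\le1/(100R)$, then
\[
|x^{(q+1)}(s)|\le q!\,R\,\bigl(CL/(s-s_0)\bigr)^q.
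\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: later posteriors are dominated by earlier ones.} As long as $K_s\le3K_{s_0}$, we have $\partial_s\rho_s\le(120LK_{s_0}+e_s)\rho_s$. Integrating gives
\begin{equation}\label{eq:dom}
\rho_s\le2\rho_\sigma+2\int_0^1e_v\rho_v\dd v\qquad(\sigma\le s).
\end{equation}
The last term is a measure of mass $2\Delta$. Taking second moments about $m_\sigma$, we find
\[
\fro{H_s}\le2\fro{H_\sigma}+2(s-\sigma)R^2+8R^2\Delta\le2\fro{H_\sigma}+R.
\]
Thus $K_s\le2K_\sigma$. By continuity, $K_s$ never reaches $3K_{s_0}$, so the first claim and \eqref{eq:dom} hold on the whole interval.

\emph{Step 2: two-sided bounds for most points.} Fix $s$, and put $\tau=s-s_0$ in this proof. Define
\[
\cY=\Bigl\{y\in\supp\rho:\ \rho_s(y)\ge e^{-L}\rho_{s_0}(y),\ \int_{s_0}^se_\sigma(y)\dd\sigma\le1\Bigr\}.
\]
Markov's inequality, \eqref{eq:dom} and the bound $e_\sigma=O^*(1)$ give $\rho_s(\cY^c)=O^*(e^{-L/4})$. For $y\in\cY$, the integral of $\ell_\sigma(y)$ over $[s_0,s]$ is at least $-L$, and that of $\ell_\sigma(y)+o_\sigma(y)/4$ is at most $2$. Hence
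\begin{equation}\label{eq:avg}
\Bigl|\int_{s_0}^s\ell_\sigma(y)\dd\sigma\Bigr|+\int_{s_0}^so_\sigma(y)\dd\sigma\lesssim L.
\end{equation}
By \eqref{eq:dom}, $s\int|\ip y{y'-m_\sigma}|\rho_s(\mathrm dy')\le2o_\sigma(y)+R$. It follows that
\[
o_s(y)+s|\ip y{m_s-m_\sigma}|\lesssim o_\sigma(y)+R.
\]
Write $\ell_\sigma=a_\sigma-\int a_\sigma\dd\rho_\sigma$, where $a_\sigma(y)=\ip{z_\sigma+\sigma m_\sigma}y-\sigma|y|^2$. The last display and $\tau R^2\le R$ give $|a_s(y)-a_\sigma(y)|\lesssim o_\sigma(y)+R$. Now average over $\sigma\in[s_0,s]$, and let $\bar a$ be the average of $\int a_\sigma\dd\rho_\sigma$. By \eqref{eq:avg},
\begin{equation}\label{eq:Lambda}
|a_s(y)-\bar a|+o_s(y)\le\Lambda\coloneqq CL/\tau\qquad(y\in\cY).
\end{equation}
Note that $\Lambda\ge R$.

\emph{Step 3: complex time.} Write $x(s+\lambda)=z_s+\lambda m_s+\xi(\lambda)$. The flow equation becomes
\begin{equation}\label{eq:xi}
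\xi'=\frac{\int(y-m_s)e^{f(y)}\rho_s(\mathrm dy)}{\int e^{f(y)}\rho_s(\mathrm dy)},
\end{equation}
where
\[
f(y)=\lambda(a_s(y)-\bar a)+\lambda^2\bigl(\ip{m_s}y-|y|^2/2\bigr)+(s+\lambda)\ip\xi y .
\]
We extend the inner product bilinearly and let $\lambda$ and $\xi$ be complex.

First replace $\rho_s$ in the two integrals by $\rho_s(\cdot\mid\cY)\le2\rho_s$, keeping the initial condition. While $\sup_\cY|f|\le1/2$, the denominator has modulus at least $2-\sqrt e$. Therefore $|\xi'|\le10R$, and $s|\ip{\xi'}y|\le10\,o_s(y)$ for every $y$. Integrating along rays and using \eqref{eq:Lambda}, we obtain
\[
\sup_\cY|f|\le11|\lambda|\Lambda+12|\lambda|^2R^2+\tfrac1{50}<\tfrac14\qquad\text{if }|\lambda|\le\frac1{100\Lambda}.
\]
By continuation, the restricted equation has a holomorphic solution on this disc, with $|\xi'|\le10R$.

For every $y\in B(0,R)$, the left side of \eqref{eq:Lambda} is at most $P^3$. So the same estimate applies to both equations on the disc $|\lambda|\le1/(100P^3)$, with the supremum taken over $B(0,R)$. On the convex set of $\xi$ where $\sup_{B(0,R)}|f|\le1/2$, the two vector fields are $CR^2$-Lipschitz and differ by at most $CR\rho_s(\cY^c)$. By Gr\"onwall's inequality, the derivatives of the two solutions also differ by at most $CR\rho_s(\cY^c)$ on this disc. Cauchy's estimates now give, for the solution of \eqref{eq:xi},
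\[
|\xi^{(q+1)}(0)|/q!\le10R(100\Lambda)^q+O^*(e^{-L/4})(100P^3)^q .
\]
The second term is at most $1$, because $L=q^2\ge q\log^2P$.
\end{proof}

\subsection{The algorithm}
Let $\eta=P^{-C_\eta}$, with $C_\eta$ an absolute constant chosen at the end. No exponent hidden in $O^*$ depends on $C_\eta$. We assume that the error of $\hat m$ in Proposition~\ref{prop:core} is at most $\eta^4$. A \emph{smoothed query} at $(s,x)$ returns
\[
\tilde m_s(x)=\tfrac12\bigl(\hat m_s(x+\eta G)+\hat m_s(x-\eta G)\bigr),
\]
with a fresh Gaussian vector $G$.

At the start, draw a uniform variable $U\in[0,1]$ and standard Gaussian vectors $\omega_1,\dots,\omega_L$. Define the window length $h(s,x)$ by
\[
\hat K(s,x)=\min\Bigl\{2R^2,\ R+2\max_i|H_s(x)\omega_i|\Bigr\},\qquad
h(s,x)=2^{-\lceil U+\log_2(L^2\hat K(s,x))\rceil}.
\]
Then $L^2\hat K\le1/h\le4L^2\hat K\le P^4$. All windows therefore start on a fixed dyadic grid of at most $P^4$ points.

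The algorithm starts from $(0,G)$ and stops on reaching time $1$. From a state $(s_0,x)$, it makes the following transition.
\begin{enumerate}
\item Estimate each $H_{s_0}(x)\omega_i$ by $\eta^{-3/2}(\tilde m_{s_0}(x+\eta^{3/2}\omega_i)-\tilde m_{s_0}(x))$. Compute $h$ from these estimates, and put $s_1=\min\{1,s_0+h\}$.
\item Let $\tau_j=\eta^2(1+L^{-3})^j$ for $j\ge0$, and set $\tilde x=x$ on $[s_0,s_0+\tau_0]$. Suppose that $\tilde x$ is defined up to time $s_0+\tau_j<s_1$. Make smoothed queries at $(s,\tilde x(s))$ for the $q$ Chebyshev nodes $s$ of the interval $[s_0+(1-L^{-2})\tau_j,\ s_0+\tau_j]$. Interpolate the answers by a polynomial of degree less than $q$. Use this polynomial as the velocity of $\tilde x$ until time $\min\{s_1,s_0+\tau_{j+1}\}$, and repeat.
\item Move to $(s_1,\tilde x(s_1)+\eta^{3/2}G)$, with a fresh $G$.
\end{enumerate}
A transition uses at most $L^5\le P$ queries. The grid and the nodes form a set $\cT$ that depends only on $P$, and $|\cT|\le P^5$.

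We compare this with the \emph{ideal transition}. It uses the exact value $h(s_0,x)$, follows the flow from $x$ exactly, and then adds $\eta^{3/2}G$.

Call the triple $(z,U,\omega)$, where $z$ is an exact trajectory independent of $(U,\omega)$, \emph{good} if:
\begin{itemize}
\item[(a)] $z$ is regular, and $|\omega_i|\le P$ for all $i$;
\item[(b)] at every grid time, $K_s\le\hat K(s,z_s)\le LK_s$, and $U+\log_2(L^2\hat K(s,z_s))$ is at distance at least $\eta^{1/4}$ from the integers;
\item[(c)] for every $s\in\cT$, $\PP_G\bigl(|\hat m_s-m_s|(z_s+\eta G)>\eta^2\bigr)\le\eta$.
\end{itemize}
The triple is good with probability $1-O^*(\eta^{1/4})$. For (b), Paley--Zygmund gives $\PP(|H\omega_i|\ge\fro H/2)\ge3/16$, Gaussian concentration gives the upper bound, and $U$ is uniform. For (c), the laws of $z_s$ and $z_s+\eta G$ are within $\eta^2\sqrt d$ in total variation. The probability in (c) thus has mean $O^*(\eta^2)$, and we apply Markov's inequality.

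\begin{lemma}\label{lem:window}
Let $(z,U,\omega)$ be good, let $s_0$ be a grid time, and put $s_1=\min\{1,s_0+h(s_0,z_{s_0})\}$. Let $x(\cdot)$ be a solution that stays within $P^5\eta^{3/2}$ of $z$ on $[s_0,s_1]$. Then the ideal transition from $(s_0,x(s_0))$ ends at time $s_1$. The transition of the algorithm is within $O^*(\eta^{1/2})$ of it in total variation.
\end{lemma}
\begin{proof}
Consider a smoothed query at a point $x$ with $|x-z_s|=O^*(\eta^{3/2})$. The laws of $x\pm\eta G$ are within $O^*(\eta^{1/2})$ of the law of $z_s+\eta G$. By (c) and a second-order Taylor expansion,
\begin{equation}\label{eq:query}
|\tilde m_s(x)-m_s(x)|=O^*(\eta^2)\qquad\text{with probability }1-O^*(\eta^{1/2}).
\end{equation}
We argue inductively, on the event that \eqref{eq:query} has held for all queries so far.

The function $\hat K(s_0,\cdot)$ is $O^*(1)$-Lipschitz, and the finite differences estimate it to within $O^*(\eta^{1/2})$. By (b), both transitions select $s_1$, and Lemma~\ref{lem:reg} applies to $[s_0,s_1]$. Within distance $1/R$ of $z_s$, the posterior density changes by a factor at most $e^2$. Hence $m_s$ is $CK_{s_0}$-Lipschitz there.

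In round $j$, interpolating the exact velocity $\dot x$ would give, on the new interval, an error at most
\[
R\,(2CL/\tau_j)^q\,(2L^{-2}\tau_j)^q\le\eta^2.
\]
This follows from the Lagrange remainder and Lemma~\ref{lem:reg}. Errors in the data are amplified by at most $Cq$. Indeed, the Lebesgue constant of the Chebyshev nodes is at most $q$. Also, a polynomial of degree less than $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^2$ on $[1,1+2/q^2]$.

Let $E_j$ be the maximum of $|\tilde x-x|$ up to the start of round $j$, and let $l_j$ be the length of the new interval. Then $E_0\le R\eta^2$ and
\[
E_{j+1}\le E_j+Cq\,l_j\bigl(K_{s_0}E_j+O^*(\eta^2)\bigr).
\]
Since $qK_{s_0}\sum_jl_j\le1$, every $E_j$ is $O^*(\eta^2)$. All queries thus remain in the range of \eqref{eq:query}, which closes the induction. The final Gaussian noise turns the error $O^*(\eta^2)$ into a total variation distance $O^*(\eta^{1/2})$.
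\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Errors may grow forward in time, so we construct a comparison chain backward. Draw $(z,U,\omega)$, and define $0=s_0<\dots<s_k=1$ by $s_{i+1}=\min\{1,s_i+h_i\}$, where $h_i=h(s_i,z_{s_i})$. Let $\Phi_i$ be the flow map from $s_i$ to $s_{i+1}$. Put
\[
x_k=z_1,\qquad x_i=\Phi_i^{-1}(x_{i+1}-\eta^{3/2}G_i).
\]
The endpoint of this chain has law $p_1$. Let $\mathcal G$ be the event that the triple is good and $|G_i|\le P$ for all $i$. It has probability $1-O^*(\eta^{1/4})$.

The backward flow is $1$-Lipschitz. On $\mathcal G$, the solution from each $(s_i,x_i)$ therefore stays within $P^5\eta^{3/2}$ of $z$ until time $s_{i+1}$. So Lemma~\ref{lem:window} applies at every state. In particular, the times $s_i$ are those that the ideal transitions would select at the points $x_i$.

Condition on $(U,\omega)$, and recall that $\det\nabla\Phi_i(x)=p_{s_i}(x)/p_{s_{i+1}}(\Phi_i(x))$. On $\mathcal G$, the density of the path $(s_i,x_i)_{i\le k}$ under the ideal chain, divided by its density under the backward chain, is therefore
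\[
\prod_{i<k}\frac{p_{s_{i+1}}(x_{i+1}-\eta^{3/2}G_i)}{p_{s_{i+1}}(x_{i+1})}=1+O^*(\eta^{3/2}).
\]
The two chains are thus within $O^*(\eta^{1/4})$ in total variation. Consequently, with probability $1-O^*(\eta^{1/4})$, the ideal chain visits only states at which the conclusion of Lemma~\ref{lem:window} holds. Coupling one transition at a time, we find that the algorithm agrees with the backward chain, and $\mathcal G$ holds, with probability $1-O^*(\eta^{1/4})$. Choose $C_\eta$ so that this probability is at least $1-P^{-10}$.

It remains to count the windows on $\mathcal G$. For $i\le k-2$ and $\sigma\in[s_i,s_{i+1}]$, property (b) and Lemma~\ref{lem:reg} give $1/h_{i+1}\le4L^3K_{s_{i+1}}\le8L^3K_\sigma$. Using $x\ge1+\log x$, we obtain
\[
k-1-4\log P\le\sum_{i\le k-2}\frac{h_i}{h_{i+1}}\le8L^3\int_0^1K_\sigma\dd\sigma .
\]
By \eqref{eq:intK}, the expected number of queries is at most $CL^8R+P^5P^{-10}$.
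\end{proof}

\section{Completing the upper bound}\label{app:upper}
\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Let $v=\eps/d\le1/d$. For $1\le i\le q$, put
\[
S_i=\ip{G_i}{T(X_0+\sqrt v\,G_i)-T(X_0-\sqrt v\,G_i)}\ge0,
\]
and define $\hat S_i$ in the same way from $\hat T$. We take $y_0=\hat T(X_0)$ and
\[
\msf r=\min\Bigl\{2\sqrt d,\ \gamma+2(q+1)\sqrt{\eps d}+2\max_i(\hat S_i)_+\Bigr\}.
\]
Integrating by parts in $G_i$, and then in the Gaussian component of $X_0$, gives
\[
\E S_i=2\sqrt v\,\E\dv T(X_0+\sqrt v\,G_i)\le2\sqrt{\eps d}.
\]
The translate of $\mu$ by a vector $u$ has a density with respect to $\mu$ whose second moment is at most $e^{|u|^2}$. Hence
\[
\E|\hat S_i-S_i|\le2\zeta\,\E\bigl[|G_i|e^{v|G_i|^2/2}\bigr]\lesssim\sqrt d\,\zeta.
\]
This proves the bound on $\E\,\msf r$.

Now condition on $X_0$, and let $Y,Y'$ be independent draws from the conditional law of $X_1$. Let $\msf r_0$ be the largest number such that the event $F=\{|Y-Y'|\ge\msf r_0\}$ has probability at least $e^{-q}$. By convexity of $\varphi$,
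\[
\frac{S_i}{\sqrt{\eps d}}\ge\frac{\varphi(X_0+\sqrt vG_i)+\varphi(X_0-\sqrt vG_i)-2\varphi(X_0)}\eps
=\log\E_{Y,Y'}\cosh\frac{\ip{G_i}{Y-Y'}}{\sqrt{\eps d}} .
\]
If $\msf r_0>0$, restricting to $F$ and applying Jensen's inequality yields
\[
S_i\ge\msf r_0\,\xi_i-(q+1)\sqrt{\eps d},\qquad
\xi_i=\E_{Y,Y'}\Bigl[\frac{|\ip{G_i}{Y-Y'}|}{|Y-Y'|}\Bigm|F\Bigr].
\]
Since $\E\xi_i=\sqrt{2/\pi}$ and $\E\xi_i^2\le1$, Paley--Zygmund gives $\PP(\xi_i\ge1/2)\ge c$. Thus, with probability at least $1-e^{-cq}$,
\[
\msf r_0\le2(q+1)\sqrt{\eps d}+2\max_iS_i.
\]
On this event, $|X_1-y_0|>\msf r$ implies
\[
\bigl(|X_1-T(X_0)|-\msf r_0\bigr)_++|y_0-T(X_0)|+2\max_i|\hat S_i-S_i|>\gamma.
\]
By Jensen's inequality, the first term has mean at most $\E(|Y-Y'|-\msf r_0)_+\le2\sqrt d\,e^{-q}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $P=C'd/(\gamma\delta)$, with $C'$ a large absolute constant. By \eqref{eq:output}, it suffices to simulate $\Theta_{\gamma^{-2}}$ given $\Theta_0$.

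\emph{One stage.} Suppose that we have reached $r_0$ and want to reach $r_0+\kappa\le\gamma^{-2}$. Assume that, from the past and independent randomness, we have computed $y_0$ and $\msf r$ with
\begin{equation}\label{eq:stage}
R\coloneqq\max\{1,\sqrt\kappa\,\msf r\}\le P,\qquad \zeta+\PP(|X_1-y_0|>\msf r)\le P^{-C''}.
\end{equation}
Here $C''$ is a large absolute constant. Let $\rho^\circ$ be the conditional law of $\sqrt\kappa(X_1-y_0)$ given this information. If $Z_s$ is formed from $\rho^\circ$, then
\[
\Theta_{r_0}+s^2\kappa\,y_0+s\sqrt\kappa\,Z_s
\]
has the conditional law of $\Theta_{r_0+s^2\kappa}$. By Proposition~\ref{prop:loc}, the posterior mean for $\rho^\circ$ is $\sqrt\kappa(M-y_0)$, with $M$ evaluated at this time and point. Define $\hat m_s$ by the same formula with $\hat M$.

Let $\alpha=\rho^\circ(B(0,R)^c)$. When $\alpha\le1/2$, let $\rho$ be $\rho^\circ$ conditioned on $B(0,R)$. Conditioning changes the law of $Z_s$ by at most $\alpha$ in total variation, and at most doubles its density. It changes the posterior mean by at most $2\sqrt{\kappa d}$ times the posterior mass of $B(0,R)^c$. So for each $s$, the $L^1$ error of $\hat m_s$ for the prior $\rho$ is, on average over the past, at most $C\sqrt\kappa\,(\zeta+\sqrt d\,\E\alpha)$.

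By Markov's inequality and a union bound over $\cT$, we have $\alpha\le1/2$ and the hypothesis of Proposition~\ref{prop:core} with probability at least $1-P^{-10}$. The stage therefore has average total variation error at most $3P^{-10}$. Its expected cost is at most $\E R\,\log^CP+1$.

\emph{The case $\eps\le\gamma^2$.} We use one stage, with $r_0=0$ and $\kappa=\gamma^{-2}$. Proposition~\ref{prop:radius} with $q=\lceil\log^2P\rceil$ gives \eqref{eq:stage}, and $\E R\lesssim1+q\sqrt{\eps d}/\gamma$.

\emph{The case $\eps>\gamma^2$.} The first stage ends at $r=1/d$ and uses $y_0=0$ and $\msf r=\sqrt d$. Each later stage goes from $r_0$ to $\min\{2r_0,\gamma^{-2}\}$ and uses
\[
y_0=\frac{\Theta_{r_0}-\Theta_0}{r_0}=X_1+\frac{W_{r_0}}{r_0},\qquad\msf r=\frac{\sqrt d+\log P}{\sqrt{r_0}}.
\]
Gaussian concentration gives \eqref{eq:stage}, with $R\le\sqrt d+\log P$. There are $O(\log P)$ stages.

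In both cases, we can couple the algorithm with the true process so that they agree with probability at least $1-P^{-9}\ge1-\delta$. The algorithm never makes more than $P^6$ queries, so the remaining event adds at most $1$ to the expected cost.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}
In this appendix $L=C_1\log(d/(\gamma\zeta))$. The hypothesis of Theorem~\ref{thm:lower} implies $d\ge D\ge L^6$ and $1/\eps\le d/\gamma^2$.

\subsection{The population bridge}
Put $k=\lfloor d/L\rfloor$, $J=\lfloor1/\gamma\rfloor$ and $a=\gamma\sqrt L$. In \eqref{eq:gibbs}, take
\[
\varrho=\Bigl(\sum_{|j|\le J}e^{-j^2/2}\delta_{aj}\Bigr)^{\otimes k}\otimes\delta_0^{\otimes(d-k)}.
\]
Its support is a finite grid in $B(0,\sqrt d)$. Let $\msf P$ be the resulting bridge, $\msf E$ its expectation, and $\nu^\circ$ its target.

The coordinates are independent under $\msf P$. In each of the first $k$, the pair of endpoints $(x,aj)$ has $x\sim\cN(0,1)$ and
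\[
\msf P(j\mid x)\propto e^{-(j-u)^2/2},\qquad u=ax/\eps .
\]
Let $\vartheta=\msf P(|u|\le J)$ and $D'=k\vartheta$. Since $\vartheta\asymp\min\{1,J\eps/a\}$, we have $D'\gtrsim D/L^{3/2}$. Define
\[
\kappa_r(\theta,y)=\frac{\msf P(X_1=y\mid\Theta_r=\theta)}{\nu^\circ(y)},\qquad
\iota_r=\log\kappa_r(\Theta_r,X_1),\qquad \iota_\infty=-\log\nu^\circ(X_1).
\]
Put $\msf I(r)=\msf E\,\iota_r$ and $w=L^2\sqrt{D'}$. For $C_1$ large, $w+L$ is an arbitrarily small multiple of $D'$.

\begin{lemma}\label{lem:info}
We have $\msf I(\infty)-\msf I(0)\asymp D'$. For every $r\in[0,\infty]$,
\[
\msf P(|\iota_r-\msf I(r)|>w)\le e^{-L}.
\]
\end{lemma}
\begin{proof}
Consider one coordinate. If $|u|\le J$, the conditional law of $j$ has Gaussian tails and two atoms of mass at least $c$. Its entropy is therefore of order one. If $u=J+v$ with $v\ge0$, then
\[
\msf P(J-i\mid x)/\msf P(J\mid x)=e^{-vi-i^2/2}.
\]
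In this case the entropy, and the probability that $|j|<J$, are at most $Ce^{-v/2}$. The case $u\le-J$ is symmetric. The density of $|u|$ is nonincreasing and $J\ge1$, so $\msf Ee^{-(|u|-J)_+/2}\le3\vartheta$. We conclude that
\[
\msf E[-\log\msf P(j\mid x)]\asymp\vartheta,\qquad\msf P(|j|<J)\lesssim\vartheta .
\]
The first estimate proves the first claim.

The variable $\iota_r$ is a sum of $k$ independent copies of $\alpha-\alpha'$, where $\alpha=-\log\msf P(j)$ and $\alpha'=-\log\msf P(j\mid\Theta_r)$. For $r=\infty$ we set $\alpha'=0$. Both variables are nonnegative, and each exceeds a level $b$ with probability at most $(2J+1)e^{-b}$. Truncating them at $2L$ therefore changes the sum with probability at most $e^{-L}/2$, and changes its mean by at most $1$.

By symmetry, $\alpha$ is constant on $\{|j|=J\}$, so its truncation has variance $O(L^2\vartheta)$. By Proposition~\ref{prop:loc}, conditioning on $\Theta_r$ gives the same posterior as conditioning on $(\Theta_0,\Theta_r)$. Hence $\msf E\alpha'\le\msf E[-\log\msf P(j\mid x)]\lesssim\vartheta$, and the truncation of $\alpha'$ has variance $O(L\vartheta)$. By Bernstein's inequality, with probability at least $1-e^{-L}/2$, the truncated sum is within $C(\sqrt{L^3D'}+L^2)\le w-1$ of its mean.
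\end{proof}

\subsection{A plug-in bridge with a hidden sample size}
Let $n=\lceil e^\Upsilon\rceil$, where $\Upsilon$ is uniform on the middle third of $[\msf I(0),\msf I(\infty)]$. Draw $Y_1,\dots,Y_n$ independently from $\nu^\circ$, and let $\nu_n$ be their empirical measure. We call $(n,Y_1,\dots,Y_n)$ the \emph{code}, and write $\E$ and $\PP$ for averages over it.

Call $r$ \emph{early} if $\msf I(r)<\log n-w-L$, \emph{late} if $\msf I(r)>\log n+w+L$, and \emph{critical} otherwise. Then $0$ is always early, and for each fixed $r$,
\begin{equation}\label{eq:critical}
\PP(r\text{ is critical})\lesssim w/D'=L^2/\sqrt{D'} .
\end{equation}

The hard instance $\bar{\msf P}$ is the bridge defined by \eqref{eq:gibbs} with $\bar\varrho=(\varrho/\nu^\circ)\nu_n$. It is the exact Schr\"odinger bridge from $\cN(0,I)$ to a reweighting $\bar\nu$ of $\nu_n$. We write $\bar{\msf E}$, $\bar M$ and $\bar T$ for the associated objects.

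Let $\check{\msf P}$ be the law with density $\nu_n(X_1)/\nu^\circ(X_1)$ with respect to $\msf P$, so that $\E\check{\msf P}=\msf P$. Put $\Lambda_r(\theta)=n^{-1}\sum_i\kappa_r(\theta,Y_i)$. This is the density of the law of $\Theta_r$ under $\check{\msf P}$ with respect to its law under $\msf P$. Moreover,
\[
\frac{\mathrm d\check{\msf P}}{\mathrm d\bar{\msf P}}=\Lambda_0(\Theta_0),\qquad
\bar M(r,\theta)=\frac1{n\Lambda_r(\theta)}\sum_i\kappa_r(\theta,Y_i)Y_i .
\]

Define the \emph{candidate answer} at $(t,z)$ as follows, where $(r,\theta)$ are the rescaled variables. For $X_0$, it is $\msf E[X_0\mid X_t=z]$. For $X_1$, it is $\bar M(r,\theta)$ if $\theta$ belongs to
\[
\mathcal S_r=\{\theta:\max_i\kappa_r(\theta,Y_i)\ge ne^L\},
\]
and it is $M(r,\theta)$ otherwise. Since $\E\kappa_r(\theta,Y_i)=1$, every fixed pair $(r,\theta)$ satisfies
\begin{equation}\label{eq:miss}
\PP(\theta\in\mathcal S_r)\le e^{-L}.
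\end{equation}

\begin{lemma}\label{lem:accurate}
Fix $n$, and a time $t$ whose clock value $r$ is not critical. With probability at least $1-e^{-L/4}$, the candidate answer at time $t$ is $\zeta$-accurate for $\bar{\msf P}$.
\end{lemma}
\begin{proof}
We use the truncation argument for soft covering \citep{hanverdu,cd}. Let $r'$ be early, and let $F$ be vector valued with $|F|\le1$. Then
\begin{equation}\label{eq:soft}
\E\,\msf E\Bigl|\frac1n\sum_i\kappa_{r'}(\Theta_{r'},Y_i)F(\Theta_{r'},Y_i)-\msf E[F(\Theta_{r'},X_1)\mid\Theta_{r'}]\Bigr|\le3e^{-L/2}.
\end{equation}
Indeed, the part with $\kappa_{r'}\le ne^{-L}$ has variance at most $e^{-L}$. The rest contributes at most $2\msf P(\iota_{r'}>\log n-L)\le2e^{-L}$, by Lemma~\ref{lem:info}. Taking $r'=0$ and $F=1$ gives
\begin{equation}\label{eq:tv}
\E\,\TV(\bar{\msf P},\check{\msf P})\le2e^{-L/2}.
\end{equation}

\emph{The forward answer.} If $r$ is early, take $F(\theta,y)=(y-M(r,\theta))/(2\sqrt d)$. The quantity in \eqref{eq:soft} is then $\E\,\msf E[\Lambda_r|\bar M-M|]/(2\sqrt d)$. Together with \eqref{eq:tv}, this gives
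\begin{equation}\label{eq:early}
\E\,\bar{\msf E}|\bar M(r,\Theta_r)-M(r,\Theta_r)|\lesssim\sqrt d\,e^{-L/2}.
\end{equation}
If $r$ is late, then $\E\check{\msf P}(\Theta_r\notin\mathcal S_r)\le\msf P(\iota_r<\log n+L)\le e^{-L}$, and \eqref{eq:tv} transfers this bound to $\bar{\msf P}$. In both cases, the expected squared error is $O(de^{-L/2})$.

\emph{The backward answer.} There is no error at $t=0$. For $t>0$, the endpoints are conditionally independent given $X_t=z$ \citep[Lemma A.1]{pnw}. Under $\msf P$, the conditional density of $X_0$ is proportional to
\[
\exp\Bigl(-\frac{|x|^2}2+\frac{|x|^2/2-\varphi(x)}\eps-\frac{|z-x|^2}{2\eps t}\Bigr).
\]
The gradient of the exponent has mean zero, so
\[
(1-t+\eps t)\,\msf E[X_0\mid X_t]=X_t-t\,\msf E[T(X_0)\mid X_t].
\]
The same identity holds for $\bar{\msf P}$ and $\bar T$. The error is therefore at most $\max\{1,1/\eps\}$ times
\[
\bigl|\bar{\msf E}[\bar T(X_0)\mid X_t]-\msf E[T(X_0)\mid X_t]\bigr|\le2\sqrt d.
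\]
By conditional independence, $X_0$ has the same law given $X_t$ under $\msf P$ and $\check{\msf P}$. The left side thus has $\bar{\msf P}$-mean at most
\[
\bar{\msf E}|\bar T(X_0)-T(X_0)|+4\sqrt d\,\TV(\bar{\msf P},\check{\msf P}).
\]
By \eqref{eq:tv}, and by \eqref{eq:early} at $r=0$, the expected squared error is $O(d^3\gamma^{-4}e^{-L/2})$.

The lemma now follows from Markov's inequality, for $C_1$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At each time $t$, let the oracle return the candidate answer if that answer is $\zeta$-accurate at time $t$. Otherwise, let it return the true conditional means of $\bar{\msf P}$. This oracle is $\zeta$-accurate for every code.

By \eqref{eq:critical}, \eqref{eq:miss} and Lemma~\ref{lem:accurate}, its answer to a fixed query differs from the exact answer for $\msf P$ with probability $O(L^2/\sqrt{D'})$. Run the algorithm on the exact oracle for $\msf P$. The queries and the output of this run are independent of the code. With the same $X_0$ and internal randomness, the run on our oracle is identical, except with probability
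\begin{equation}\label{eq:couple}
O\bigl(NL^2/\sqrt{D'}\bigr)=O(L^{-1/4}).
\end{equation}

It remains to show that an output independent of the code is far from it. Let
\[
\mathcal C=\{Y_i:\nu^\circ(Y_i)\le e^{-\msf I(\infty)+w}\}.
\]
By Lemma~\ref{lem:info} and \eqref{eq:tv}, $\E\bar\nu(\mathcal C)\ge1-3e^{-L/2}$. Given $n$, a fixed grid point belongs to $\mathcal C$ with probability at most $ne^{-\msf I(\infty)+w}\le e^{-cD'}$.

Let $\mathcal A\subset\R^d$ consist of the points whose nearest grid point differs from some element of $\mathcal C$ in at most $D'/L^2$ coordinates. A Hamming ball of this radius contains at most $(k(2J+1))^{D'/L^2}\le e^{D'/L}$ grid points. A fixed point therefore belongs to $\mathcal A$ with probability at most $e^{-cD'/2}$. Averaging over the code and using \eqref{eq:couple}, we find, for $C_1$ large, a code such that
\[
\hat\nu(\mathcal A)+\bar\nu(\mathcal C^c)\le0.02 .
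\]

Fix this code and take $\nu=\bar\nu$. For a grid point $y$, rounding $y+\gamma G$ returns $y$ with probability at least $1-2de^{-L/8}$. Hence $\nu*\cN(0,\gamma^2I)$ gives $\mathcal A$ mass at least $0.97$, which proves the total variation bound.

A point outside $\mathcal A$ differs from each element of $\mathcal C$ by at least $a/2$ in more than $D'/L^2$ coordinates. Therefore
\[
W_2^2(\hat\nu,\nu)\ge0.98\,\frac{a^2D'}{4L^2}\ge\frac{c\,\gamma^2D}{L^{5/2}}\ge\frac{\gamma^2D}{L^3}.\qedhere
\]
\end{proof}

\end{document}
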